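# The Fallible Prophet: How Accurate Must the Bayes Selector's Oracle Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayes Selector of Vera and Banerjee asks an oracle how likely each action is to be regretted in hindsight, and takes the least likely one. If the oracle errs by $\Delta_t$ with $t$ periods to go, the known regret bounds grow like $\sum_t\Delta_t$. We determine the true cost of these errors for Online Allocation with $d$ resources and finitely many i.i.d. types. Errors below $1/(2d+2)$ largely correct themselves: the regret is $O\big(1+\sum_{t\le T}\Delta_t\sqrt{\log(1/\Delta_t)/t}\,\big)$ for non-increasing $\Delta_t$, and this is tight up to constant factors. A small fixed error therefore costs order $\sqrt T$ rather than $T$. At error exactly $1/(2d+2)$ the regret can become linear. Finally, we show that a selector which queries the same oracle at shifted budgets has constant regret for every error below $1/2$, which is the best possible tolerance.

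> *"To err is human; to forgive, divine."* — Alexander Pope

## 1. Introduction

Airlines, cloud providers and ad exchanges increasingly let a trained model decide which requests to serve. Vera and Banerjee [17] proposed a clean way of doing so. For each available action, an oracle reports the probability that a prophet, who sees all future requests, would disagree with it. Their *Bayes Selector* takes the action with the smallest report. With an exact oracle and finitely many request types, its expected regret is bounded independently of the horizon $T$ and of the budgets.

Trained models are not exact. If the reports are off by at most $\Delta_t$ when $t$ periods remain, the guarantee in [17, Corollaries 2–5] becomes $O(1+\sum_t\Delta_t)$. For an oracle accurate to two decimal places this is linear in $T$, the same order as for a policy that rejects everything. This leads us to ask: *how accurate does the oracle really have to be?*

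One might expect the linear bound to be tight, since the oracle can conceal a risk of size $\Delta_t$ in every period. But a risky action changes the budget, and so makes its own repetition riskier. Soon the risk is too large to conceal. To do lasting damage, the oracle must rotate among several risky actions, each of which makes the others look safe again. We show that such a rotation becomes possible exactly at error $1/(2d+2)$.

### 1.1 Our Contributions

1. *Technical:* We prove a sample-path lemma about the *last* disagreement with the prophet. In any stretch of decisions, on typical futures, it can only occur in one of $d+1$ periods. This replaces a union bound over time with a union bound over dimensions.
2. *Quantitative:* We find the worst-case regret of the Bayes Selector as a function of the oracle's error, with matching lower bounds.
3. *Algorithmic:* We give a selector that has constant regret with any oracle whose error is below $1/2$.

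Throughout, $\psi(x):=x\sqrt{\log(1/x)}$ and $\psi(0):=0$.

**Theorem 1 (Informal).** *For Online Allocation with $d$ resources and errors below $1/(2d+2)$, the worst-case regret of the Bayes Selector has order $\sum_{t\le T}\psi(\Delta_t)/\sqrt t$, up to an additive constant. At error $1/(2d+2)$ it has order $T$.*

For example, errors of order $t^{-1/2}(\log t)^{-\alpha}$ guarantee constant regret if and only if $\alpha>3/2$. The earlier bound required summable errors.

**Organization of the paper:** Section 2 gives the model and Section 3 the lemma on the last disagreement. Sections 4 and 5 contain the upper and lower bounds. Section 6 presents the robust selector.

### 1.2 Related Work

**Constant Regret in Online Allocation:** Arlotto and Gurvich [1] obtained constant regret for the multi-secretary problem, and Bumpensanti and Wang [4] for network revenue management. We build on the compensated coupling of [17], which was extended in [18]. More recent policies achieve constant regret without solving linear programs [10]. Those policies use the rewards directly, whereas ours see them only through the oracle.

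**Inexact Hindsight Oracles:** The closest results are the corollaries of [17] cited above and the analysis of the simulation-based policy RAMS by Besbes, Kanoria and Kumar [3]. Both add up the estimation errors period by period. Mercier and Van Hentenryck [12] analyze sampled hindsight optimization in general decision problems, and Sinclair et al. [15] learn the Bayes Selector from data. These works cover broader models than ours. To our knowledge, none shows that persistent errors have a sublinear cost.

**Approximate Dynamic Programming:** The standard bounds for acting on approximate values [16], or for imitating an expert [14], are at least linear in the horizon. Large action gaps improve the dependence on the error [7]. We assume no gap, and in our lower bounds the oracle steers the system toward states where the gap is small.

**Voting:** The Bayes Selector can be read as a vote among possible futures. Our threshold resembles Greenberg's theorem [8] that, for convex preferences in $d$ dimensions, a supermajority above $d/(d+1)$ guarantees an unbeaten alternative. Here the electorate changes after every decision and every arrival, so a different argument is needed.

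## 2. Problem Setting and Overview of Results

### 2.1 The Online Allocation Problem

We use the model of [17] with multinomial arrivals. There are $d\ge1$ resources with initial budgets $B\in\mathbb N^d$. Periods are indexed by the time to go, $t=T,\dots,1$. The types $\theta^t\in[n]$ are i.i.d. with $\mathbb P[\theta^t=j]=p_j>0$. The vector $Z(t)\in\mathbb N^n$ counts the types among $\theta^t,\dots,\theta^1$.

Type $j$ has a finite set $\mathcal A_j$ of actions, and these sets are disjoint. Action $a$ consumes $A_a\in\mathbb N^d$ and pays $r_a\in[0,r_{\max}]$. Each $\mathcal A_j$ contains a rejection, which consumes and pays nothing. In period $t$, the policy holds the budget $B^t$, sees $\theta^t$, and picks $a_t\in\mathcal A_{\theta^t}$ with $A_{a_t}\le B^t$. Then $B^{t-1}=B^t-A_{a_t}$. Online Packing is the case of two actions per type. Online Matching is the case where every allocation uses one unit of one resource.

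An *instance* consists of $p$ and the actions. It does not include $T$ or $B$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on the instance and may change from line to line.

### 2.2 The Offline Benchmark

As in [17, Section 2.3], the prophet solves the linear program
$$
P[b,z]:\qquad V(b,z):=\max\Big\{\sum_a r_ax_a\;:\;\sum_aA_ax_a\le b,\ \ \sum_{a\in\mathcal A_j}x_a=z_j\ \ \forall j,\ \ x\ge0\Big\}.
$$
The regret is $\mathrm{Reg}:=V(B,Z(T))-\sum_tr_{a_t}$. Adding a rejection, or removing one unit of type $j$ from a solution, shows that
$$
0\le V(b,z+e_j)-V(b,z)\le r_{\max}. \tag{1}
$$
We also use the *Lipschitz property* of linear programs [11, Theorem 2.4]. There is $\kappa\ge1$, depending only on the constraint matrix, such that every optimal solution $x$ of $P[b,z]$ has an optimal solution $x'$ of $P[b',z']$ with
$$
\|x-x'\|_\infty\le\kappa\big(\|b-b'\|_\infty+\|z-z'\|_\infty\big). \tag{2}
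$$

For $a\in\mathcal A_j$, a budget $b\ge A_a$ and future arrivals $y$, the *compensation* and the *disagreement probability* are
$$
\partial R(a,b,y):=V(b,y+e_j)-r_a-V(b-A_a,y),\qquad q(t,a,b):=\mathbb P[\partial R(a,b,Z(t-1))>0].
$$
The compensation is nonnegative, and it is at most $C$ by (2). It vanishes if and only if $P[b,y+e_j]$ has an optimal solution with $x_a\ge1$.

Write $\partial R^t:=\partial R(a_t,B^t,Z(t-1))$, and call period $t$ a *disagreement* if $\partial R^t>0$. Telescoping gives the compensated coupling of [17]:
$$
\sum_{u<t\le s}\partial R^t=V(B^s,Z(s))-\sum_{u<t\le s}r_{a_t}-V(B^u,Z(u)). \tag{3}
$$
In particular, $\mathrm{Reg}=\sum_t\partial R^t$.

The next lemma restates the argument behind the constant regret bounds of [17].

**Lemma 1 (Heavy Actions).** *There is $\eta>0$ such that for every $t\ge 1$ and $b\in\mathbb N^d$ there is a set $H(t,b)$, containing one action of each type, with the following properties.*

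1. *$b\ge2\eta tA_a$ for all $a\in H(t,b)$.*
2. *If $b',z\ge0$ and $\|b'-b\|_\infty+\|z-tp\|_\infty\le\eta t/\kappa$, then $P[b',z]$ has an optimal solution with $x_a\ge\eta t$ for all $a\in H(t,b)$.*
3. *If $a\in H(t,b)$, $b'\ge A_a$ and $\|b'-b\|_\infty\le\eta t/(2\kappa)$, then $q(t,a,b')\le Ce^{-ct}$.*

*Proof.* Let $\eta:=\min_jp_j/(2|\mathcal A_j|)$. Take an optimal solution $\bar x$ of $P[b,tp]$, and for each type choose an action with the largest entry. That entry is at least $2\eta t$, which gives the first claim. The second follows from (2), and the third from the second and Hoeffding's inequality. $\square$

### 2.3 Imperfect Oracles

An *oracle with errors $(\Delta_t)$* returns, in period $t$, numbers $\hat q(t,a,b)$ with
$$|\hat q(t,a,b)-q(t,a,b)|\le\Delta_t\qquad\text{for all $a$ and all $b\ge A_a$.}$$
Its errors may depend on the history and on private randomness, but not on future arrivals. The Bayes Selector takes a feasible action that minimizes $\hat q(t,\cdot,B^t)$. By Lemma 1, under any tie-breaking rule,
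$$
q(t,a_t,B^t)\le2\Delta_t+Ce^{-ct}. \tag{4}
$$

### 2.4 Overview of our Approach

Summing (4) over time gives the known bound. We instead group the periods into blocks during which little is learned about the future. If each decision is a disagreement with probability at most $\delta$, we show that a whole block contains a disagreement with probability at most about $(d+1)\delta$.

By (3), the loss in a block is a Lipschitz function of the future arrivals. If $(d+1)\delta<1$, this function vanishes with probability bounded away from zero. Concentration then forces its mean to be $O(\sqrt t)$, although the block may contain order $t$ decisions.

## 3. The Last Disagreement

**Example 1.** Consider the multi-secretary problem with a high type 1 and a low type 2, where high types are accepted while budget remains. Accepting a low type in period $t$ is a disagreement exactly when $Z_1(t)\ge B^t$. Once this inequality holds, it holds until the end. So if any acceptance of a low type was a disagreement, the most recent one was too, and only one period needs to be inspected.

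In general we need $d+1$ periods, which we find in the dual polyhedron
$$
\mathcal D:=\{(\pi,w)\in\mathbb R_{\ge0}^d\times\mathbb R^n:\ w_j+\pi\cdot A_a\ge r_a\ \text{ for all } j \text{ and } a\in\mathcal A_j\}.
$$
We have $V(b,z)=\min_{\mathcal D}(\pi\cdot b+w\cdot z)$. Let $F_a$ be the face of $\mathcal D$ on which the constraint of action $a$ is tight.

**Definition 1 (Pivotal Periods).** Fix a block of periods $(u,s]$, the actions taken in it, and a set $H$ containing one action of each type. Put
$$G_u:=\bigcap_{a\in H}F_a,\qquad G_t:=G_{t-1}\cap F_{a_t}\quad(u<t\le s).$$
Period $t$ is *pivotal* if $G_t\ne G_{t-1}$.

This definition scans the block backward from its final decision. It makes no reference to the arrivals after the block.

**Lemma 2 (Last Disagreement).** *A block has at most $d+1$ pivotal periods. Suppose that $P[B^u,Z(u)]$ has an optimal solution that is positive on $H$. If the block contains a disagreement, then the last one occurs in a pivotal period.*

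*Proof.* On $G_u$ the vector $w$ is an affine function of $\pi$, so $\dim G_u\le d$. In a pivotal period $G_t$ is a proper face of $G_{t-1}$, so the dimension drops. With $\dim\emptyset=-1$, this can happen at most $d+1$ times.

Let $\tau$ be the last disagreement, that is, the smallest $t>u$ with $\partial R^t>0$. Let $x$ be the given optimal solution. The periods in $(u,\tau)$ need no compensation, so by (3) the vector $x+\sum_{u<t<\tau}e_{a_t}$ is optimal for $P[B^{\tau-1},Z(\tau-1)]$. Let $(\pi,w)$ be an optimal dual solution of this program. Complementary slackness gives $(\pi,w)\in G_{\tau-1}$.

If $\tau$ were not pivotal, then $(\pi,w)\in F_{a_\tau}$, and weak duality would give
$$
V(B^\tau,Z(\tau))\le\pi\cdot B^\tau+w\cdot Z(\tau)=V(B^{\tau-1},Z(\tau-1))+r_{a_\tau}.
$$
This contradicts $\partial R^\tau>0$. $\square$

## 4. Regret Guarantees for Imperfect Oracles

We call $N$ *dyadic* if $N\in\{1,2,4,\dots\}$, and write $\Delta_N^*:=\max_{N<t\le2N}\Delta_t$.

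**Theorem 2.** *Suppose that $\Delta_t\le\bar\Delta<1/(2d+2)$ for all $t$. For all $T$ and $B$, and every oracle with these errors, the Bayes Selector satisfies*
$$
\mathbb E[\mathrm{Reg}]\le C_0+C_1r_{\max}\sum_{\text{dyadic }N<T}\sqrt N\,\psi(\Delta^*_N).
$$
*Here $C_0$ depends only on the instance and $\bar\Delta$, and $C_1$ only on $d$, $p$ and $\bar\Delta$. If $\Delta_t$ is non-increasing in $t$, the sum is at most $2\sum_{t\le T}\psi(\Delta_t)/\sqrt t$.*

The same analysis applies to the selector that minimizes the estimated *expected compensation* [17, Appendix B.2]. This is the version studied in [3, 15]. The following corollaries are proved in Appendix A.

**Corollary 1.** *Every instance has a constant $\omega>0$ such that the bound of Theorem 2 holds for the policy that minimizes estimates of $\mathbb E[\partial R(a,b,Z(t-1))]$ with error at most $\omega\Delta_t$.*

**Corollary 2.** *In period $t$, simulate $m_t=\lceil\sqrt t\log^3(t+1)\rceil$ independent futures. Take any feasible action minimizing the empirical disagreement frequency, or any minimizing the empirical mean compensation. The expected regret is bounded independently of $T$ and $B$.*

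By comparison, adding up Monte Carlo errors of size $m_t^{-1/2}$ gives a divergent bound even for $m_t=t^2$.

Theorem 2 follows from a statement about arbitrary policies on a single dyadic scale.

**Proposition 1.** *Fix $\bar\delta<1/(d+1)$. There are $N_0$, depending on the instance and $\bar\delta$, and $C_2$, depending on $d$, $p$ and $\bar\delta$, such that the following holds. Let $N_0\le N<T$ and $1/N\le\delta\le\bar\delta$, and put $I:=(N,\min\{2N,T\}]$. If an online policy always satisfies $q(t,a_t,B^t)\le\delta$ for $t\in I$, then*
$$
\mathbb E\sum_{t\in I}\partial R^t\le C_2r_{\max}\sqrt N\,\psi(\delta).
$$

Its proof uses a standard consequence of the logarithmic Sobolev inequality.

**Lemma 3.** *Let $f\ge0$ be a function of $u$ i.i.d. types that changes by at most $D$ when one type is changed. If $\mathbb P[f>0]\le\rho<1$, then*
$$\mathbb Ef\le D\rho\sqrt{\lambda u/\log(1/\rho)},$$
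*where $\lambda$ depends only on $p$.*

*Proof.* Let $f^{(i)}$ be obtained by resampling the $i$-th type. The logarithmic Sobolev inequality for a product of finite spaces [5, Theorem A.1 and Lemma 3.2] states that
$$
\mathbb E[f^2\log f^2]-\mathbb E[f^2]\log\mathbb E[f^2]\le\lambda\sum_{i\le u}\mathbb E[(f-f^{(i)})_+^2].
$$
The right side is at most $\lambda uD^2\rho$, because $f>f^{(i)}$ implies $f>0$. By Jensen's inequality on the event $\{f>0\}$, the left side is at least $\mathbb E[f^2]\log(1/\rho)$. Finally, $(\mathbb Ef)^2\le\rho\,\mathbb E[f^2]$ by Cauchy–Schwarz. $\square$

*Proof of Proposition 1.* Condition on all private randomness, so that the policy is deterministic. Put
$$L:=\log(1/\delta)\in[\log2,\log N],\qquad W(t):=Z(t)-tp,\qquad \|v\|^2:=\sum_jv_j^2/p_j.$$
Choose $\gamma>0$ so that $\Lambda:=(d+1)(1+\gamma)+\gamma$ satisfies $\Lambda\bar\delta<1$. For $N\le u\le2N$, let $\mathcal Y_u$ be the set of possible values $y$ of $Z(u)$ with $\|y-up\|\le M\sqrt{NL}$. By Hoeffding's inequality, for a large enough constant $M$,
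$$
\mathbb P[Z(u)\notin\mathcal Y_u]\le2n\,\delta^{M^2p_{\min}/n}\le\gamma\delta. \tag{5}
$$
Choose $\varepsilon>0$ with $3\varepsilon M+(n+9)\varepsilon^2<\log(1+\gamma)$, and set $h:=\varepsilon\sqrt{N/L}$. The constants $\gamma,M,\varepsilon$ depend only on $d,p,\bar\delta$.

**Step 1: Blocks.** Partition $I$ into consecutive blocks as the arrivals unfold. A block that starts in period $s$ is $(u,s]$, where $u<s$ is the largest index such that
$$
u=N,\qquad\text{or}\qquad s-u\ge h^2,\qquad\text{or}\qquad\|W(s)-W(u)\|\ge h.
$$
These conditions can be checked at the end of period $u+1$, so the block boundaries are stopping times.

The increments $e_{\theta^t}-p$ are independent and centered, with expected squared norm $n-1$. Optional stopping therefore gives $\mathbb E\sum_{\text{blocks}}\|W(s)-W(u)\|^2\le(n-1)N$. Counting the blocks ended by each of the three conditions,
$$
\mathbb E[\text{number of blocks}]\le1+nN/h^2=1+nL/\varepsilon^2. \tag{6}
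$$

In Steps 2 and 3 we fix the history up to the end of a block $(u,s]$, and write $\mathbb P'$ and $\mathbb E'$ for the conditional law and expectation. The actions and budgets in the block are now fixed. The remaining $u$ arrivals are i.i.d.

**Step 2: Little is learned within a block.** Fix $t\in(u,s]$. Let $k:=t-1-u$ and $v:=Z(t-1)-Z(u)$, both of which are known. By the stopping rule, $k\le h^2$ and $\|v-kp\|\le2h+C\le3h$ for large $N$.

Stirling's formula gives, uniformly over the possible values $z$ with $\|z-mp\|\le m^{3/5}$,
$$
\log\mathbb P[Z(m)=z]=-\frac{n-1}2\log(2\pi m)-\frac12\sum_j\log p_j-\frac{\|z-mp\|^2}{2m}+O(m^{-1/5}).
$$
Hence, for $y\in\mathcal Y_u$ and large $N$,
$$
\begin{aligned}
\log\frac{\mathbb P[Z(u)=y]}{\mathbb P[Z(t-1)=y+v]}
&\le\frac{nh^2}{2N}+\frac{6hM\sqrt{NL}+9h^2}{2N}+O(N^{-1/5})\\
&\le3\varepsilon M+(n+9)\varepsilon^2+O(N^{-1/5})\ \le\ \log(1+\gamma).
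\end{aligned}
$$
Both probabilities here are unconditional multinomial probabilities. Summing over those $y\in\mathcal Y_u$ with $\partial R(a_t,B^t,y+v)>0$ gives
$$
\mathbb P'[\partial R^t>0,\ Z(u)\in\mathcal Y_u]\le(1+\gamma)\,q(t,a_t,B^t)\le(1+\gamma)\delta. \tag{7}
$$

**Step 3: The loss in a block.** Let $f:=\sum_{u<t\le s}\partial R^t$, and take $H=H(u,B^u)$ in Definition 1. The pivotal periods are then determined by the fixed history. For large $N$, Lemma 1 shows that the hypothesis of Lemma 2 holds whenever $Z(u)\in\mathcal Y_u$. Applying (7) to the pivotal periods only, and adding (5), we obtain
$$
\mathbb P'[f>0]\le(d+1)(1+\gamma)\delta+\gamma\delta=\Lambda\delta.
$$
By (3) and (1), changing one of the remaining arrivals changes $f$ by at most $2r_{\max}$. Moreover,
$$\log\frac1{\Lambda\delta}\ge\Big(1-\frac{\log\Lambda}{\log(1/\bar\delta)}\Big)L,$$
and the factor in parentheses is positive. Lemma 3 now gives $\mathbb E'f\le C'r_{\max}\delta\sqrt{N/L}$, with $C'$ depending only on $d,p,\bar\delta$. Multiplying by (6) completes the proof. $\square$

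*Proof of Theorem 2.* Fix $\bar\delta$ strictly between $2\bar\Delta$ and $1/(d+1)$. By (4), Proposition 1 applies to every large dyadic $N$ with $\delta=2\Delta_N^*+1/N$. The finitely many remaining periods cost at most $C$ each.

Since $\psi(x)/x$ is decreasing, $\psi(\delta)\le2\psi(\Delta_N^*)+\psi(1/N)$. The terms $\sqrt N\psi(1/N)$ are summable over dyadic $N$, which proves the bound. For the last claim, note that $\psi$ increases on $[0,1/2]$. So for non-increasing errors, $\sqrt N\psi(\Delta_N^*)\le2\sum_{N/2<t\le N}\psi(\Delta_t)/\sqrt t$. $\square$

## 5. Lower Bounds

### 5.1 Special Case: Multi-Secretary with Rounded Probabilities

Call the errors *regular* if $0<\Delta_t\le1/4$, $\Delta_t$ is non-increasing, and $t^2\Delta_t$ is non-decreasing. Theorem 2 is tight for all such errors. No adversary is needed, as it suffices to round small probabilities down to zero.

**Theorem 3.** *Consider the multi-secretary problem with two equally likely types, rewards $2$ and $1$, and $B=\lfloor2T/3\rfloor$. Let $(\Delta_t)$ be regular. Suppose that the oracle reports $0$ when $q\le\Delta_t$ and reports $q$ otherwise, and that ties are broken toward acceptance. Then, for absolute constants $c,C>0$,*
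$$
\mathbb E[\mathrm{Reg}]\ge c\sum_{t\le T}\frac{\psi(\Delta_t)}{\sqrt t}-C.
$$

The proof is in Appendix B. Together, Theorems 2 and 3 show that regular errors below $1/(2d+2)$ guarantee constant regret **if and only if** $\sum_t\psi(\Delta_t)/\sqrt t<\infty$.

### 5.2 Online Packing at the Threshold

The next two constructions use a simple observation. An oracle with error $\Delta$ can *force* any feasible action with $q<2\Delta$. It reports $(q-\Delta)_+<\Delta$ for that action and $\min\{1,q+\Delta\}\ge\Delta$ for the others.

**Theorem 4.** *For every $d\ge1$ there is an Online Packing instance with $d$ resources and $0/1$ consumptions with the following property. For all large $T$, there are a budget and an oracle with error $1/(2d+2)$ under which the Bayes Selector has $\mathbb E[\mathrm{Reg}]\ge cT$.*

*Proof.* Let $\sigma:=1/(d+1)$. There are $2d+1$ types, where $i$ ranges over $[d]$:

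| Type | Resources used | Reward | Probability |
|---|---|---|---|
| $0$ | all | $d+1$ | $p_0=(\sigma+\sigma^2)/2$ |
| $i'$ | $i$ | $3$ | $p'=(\sigma-\sigma^2)/2$ |
| $i$ | $i$ | $1$ | $(1-p_0-dp')/d$ |

Set $B_i=\lceil\sigma T\rceil$ for every resource.

**The prophet.** Given $(b,z)$, put $Y_0:=z_0$ and $Y_i:=b_i-z_{i'}$, and let $m:=\min_{0\le i\le d}Y_i$. If $m\ge0$ and $Y_i-m\le z_i$ for all $i\in[d]$, then
$$
V(b,z)=\sum_{i\in[d]}(3z_{i'}+Y_i)+m. \tag{8}
$$
This value is attained by accepting all requests of the types $i'$, $m$ requests of type $0$, and $Y_i-m$ requests of each type $i$. The price vectors $\pi=\mathbf 1$ and $\pi=\mathbf 1+e_i$ give the matching upper bounds.

Call it *safe* to accept types $0$ and $i'$, and to reject type $i\in[d]$. Let *risky action $0$* be the rejection of type $0$, and *risky action $i$* the acceptance of type $i\in[d]$. Suppose that (8) applies before and after an action. Then a safe action needs no compensation. Risky action $i$ lowers $Y_i$ by one, and needs compensation only if $Y_i$ is minimal.

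**The disagreement probabilities.** In state $(t,b)$, let $Y'$ be the vector $Y$ computed from $(b,Z(t-1))$, and let $\mu:=\mathbb EY'$. Define the *spread* as $\max_i\mu_i-\min_i\mu_i$. Call the state *balanced* if $t>T/2$ and the spread is at most $T^{3/4}$.

In a balanced state, (8) applies before and after any action, except with probability $Ce^{-cT}$. So safe actions have $q\le Ce^{-cT}$, and risky action $i$ has $q\le\mathbb P[Y'_i=\min_kY'_k]+Ce^{-cT}$.

Up to a constant shift, $(Y'_i-Y'_0)_{i\in[d]}$ is a sum of $t-1$ bounded i.i.d. vectors. Their coordinates have variance $\sigma-\sigma^2=2p'$ and pairwise covariance $p_0-\sigma^2=p'$. This is the covariance of $\sqrt{p'}(g_i-g_0)_{i\in[d]}$, where $g_0,\dots,g_d$ are independent standard normals. By the multivariate Berry–Esseen theorem [2], replacing the sum with its Gaussian counterpart changes the probability of any convex set by at most $C/\sqrt t$.

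Let $i^*$ maximize $\mu_i$, and let $k$ minimize it. If the spread is at least a constant $K$, then for large $T$ risky action $i^*$ has
$$
q\le\mathbb P\Big[g_{i^*}=\min_ig_i,\ \ g_k-g_{i^*}\ge\frac K{\sqrt{tp'}}\Big]+\frac C{\sqrt t}\le\frac1{d+1}-\frac{cK}{\sqrt t}+\frac C{\sqrt t}.
$$
Here $c$ and $C$ do not depend on $K$. Fix an integer $K$ for which the right side is below $1/(d+1)$.

**The oracle.** In a balanced state, the oracle forces risky action $i^*$ if the spread is at least $K$ and type $i^*$ arrives. Otherwise it forces the safe action. In all other states it is exact.

Let $U_i$ count the uses of risky action $i$ so far, among the periods $t>T/2$. As long as the states have been balanced, the budget dynamics give
$$
\mu_i-\mu_0=U_0-U_i+\xi_i.
$$
Here $\xi_0=0$, and $-\xi_i$ is, up to $O(1)$, the centered number of past arrivals of types $0$ and $i'$. With probability $1-o(1)$, all $|\xi_i|$ stay below $T^{2/3}$. Call this event $E$.

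On $E$, risky action $i$ is used only when $U_i\le\min_kU_k+2T^{2/3}$. By induction, $\max_iU_i-\min_iU_i\le2T^{2/3}+1$ and the spread is at most $4T^{2/3}+1$. So on $E$ every state with $t>T/2$ is balanced.

**The loss.** Cut the periods $t>T/2$ into runs of length $4K+1$. If a run starts with spread at least $K$, one arrival of type $i^*$ triggers a risky action. Otherwise, $4K$ consecutive arrivals of type $1'$ lower $\mu_1-\mu_0$ by $4K(1-\sigma)\ge2K$, and one further arrival can then trigger it. Hence in each run, with probability at least $p_{\min}^{4K+1}$, a risky action is taken or an unbalanced state occurs.

It follows that the final counts satisfy $\mathbb E[\mathbf 1_E\sum_iU_i]\ge cT$. On $E$ they differ by $O(T^{2/3})$, so $\mathbb E[\min_iU_i]\ge cT$ with a smaller $c$.

Finally, $\mathrm{Reg}\ge\min_iU_i$. Indeed, exchanging one accepted request of each type $i\in[d]$ for one rejected request of type $0$ is feasible and gains $1$. $\square$

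### 5.3 The Integer Prophet

The proof of Lemma 2 relies on LP duality. For matching and multi-secretary problems the LP is integral, so this is no restriction. For general packing problems, an oracle that predicts the *integer* optimum can be far more fragile.

**Proposition 2.** *Define $q$ and $\mathrm{Reg}$ using the integer optimum of $P[b,z]$. For every $\Delta>0$ there is a one-resource packing instance in which, for all large $T$ and a suitable budget, an oracle with error $\Delta$ gives the Bayes Selector $\mathbb E[\mathrm{Reg}]\ge cT$.*

The proof is in Appendix C. Thus the linear growth of the bound in [17] cannot be avoided in the full generality in which it was proved.

## 6. A Robust Bayes Selector

The preceding failures occur because the selector asks only whether an action can be taken *once*. We now ask whether it can be taken many times in place of each competitor. The same oracle answers this question when it is queried at a shifted budget.

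**Algorithm 1 (Shifted Bayes Selector).** In period $t$, with budget $b$ and arriving type $j$:

1. Set $m:=\lceil t^{3/4}\rceil$.
2. Say that $a\in\mathcal A_j$ *passes* if, for every $a'\in\mathcal A_j$ including $a'=a$, the budget $b':=b+m(A_{a'}-A_a)$ satisfies $b'\ge A_a$ and $\hat q(t,a,b')<1/2$.
3. Take any action that passes. If none passes, reject.

The algorithm uses only the consumption vectors and the oracle. It does not need $r$, $p$ or the size of the errors.

**Theorem 5.** *Suppose that $\Delta_t\le1/2-1/t$ for all $t\ge t_1$. Then the expected regret of Algorithm 1 is bounded by a constant that depends only on the instance and $t_1$.*

*Proof.* Let $t$ be large, and let $a^*$ be the action of type $j$ in $H(t,b)$. For $a=a^*$, every budget $b'$ in the test satisfies $b'\ge A_{a^*}$ and $q(t,a^*,b')\le Ce^{-ct}<1/t$, by Lemma 1. So $a^*$ passes, and it has $q(t,a^*,b)\le Ce^{-ct}$.

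Now let $a\ne a^*$ pass, and put $b':=b+m(A_{a^*}-A_a)$. Then $q(t,a,b')<1-1/t$. Let $\mathcal Z:=\{z:\|z-tp\|_\infty\le t^{2/3}\}$. By Hoeffding's inequality,
$$
\mathbb P[Z(t-1)+e_j\notin\mathcal Z]\le Ce^{-ct^{1/3}}<1/t.
$$
Hence there is some $z\in\mathcal Z$ for which $P[b',z]$ has an optimal solution with $x_a\ge1$. Average it with the solution from Lemma 1(2). This gives an optimal solution $x'$ of $P[b',z]$ with $x'_a>0$ and $x'_{a^*}\ge\eta t/2\ge m$.

The vector $x:=x'+m(e_a-e_{a^*})$ is feasible for $P[b,z]$. It leaves the same slack in every resource as $x'$ does in $P[b',z]$, and its support is contained in that of $x'$. Any dual solution complementary to $x'$ is therefore complementary to $x$. So $x$ is optimal for $P[b,z]$, and $x_a\ge m$.

By (2), for *every* $\tilde z\in\mathcal Z$ the program $P[b,\tilde z]$ has an optimal solution with $x_a\ge m-2\kappa t^{2/3}\ge1$. Thus $q(t,a,b)\le Ce^{-ct^{1/3}}$. These bounds are summable and compensations are bounded, so (3) completes the proof. $\square$

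**Remark 1.** No policy that sees the rewards only through the oracle can tolerate error $1/2$, because the oracle may then always answer $1/2$. Take two equally likely secretary types and $B=\lfloor T/2\rfloor$. The policy behaves identically under the rewards $(2,1)$ and $(1,2)$, so its two rewards sum to at most $3T/2$. The prophet's expected rewards sum to $2T-O(\sqrt T)$.

## 7. Conclusions

Oracle errors in Online Allocation are much cheaper than period-by-period accounting suggests. For a fixed error $\Delta>0$, the worst-case growth of the expected regret as $T\to\infty$ is as follows.

| Oracle error | Bayes Selector | Shifted Bayes Selector |
|---|---|---|
| $\Delta<1/(2d+2)$ | $\Theta(\sqrt T)$ | $O(1)$ |
| $1/(2d+2)\le\Delta<1/2$ | $\Theta(T)$ | $O(1)$ |
| $\Delta\ge1/2$ | $\Theta(T)$ | $\Theta(T)$ |

Our results assume i.i.d. arrivals of finitely many types, and the lower bounds concern particular instances. Lemma 2 holds on every sample path, so it may also be useful for correlated arrivals. It would also be interesting to compute the threshold of a given instance, which can be larger than $1/(2d+2)$.

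## Appendix A. Other Oracles

*Proof of Corollary 1.* We first show that $\partial R(a,b,y)$ takes finitely many values for integer $b$ and $y$. Let $Q$ be a positive common multiple of the nonzero minors of the constraint matrix, and let $x'$ be an optimal vertex of $P[b-A_a,y]$.

By (2), the optimal face of $P[b,y+e_j]$ meets a box that contains $x'$ and has integer corners and bounded side length. Let $x$ be a vertex of the intersection. By Cramer's rule, $Qx$ and $Qx'$ are integer vectors. Their difference is bounded, so $\partial R=r\cdot(x-x'-e_a)$ lies in a finite set.

Let $\omega$ be the smallest positive element of this set, or $1$ if there is none. Then $\omega q\le\mathbb E[\partial R]\le Cq$. By Lemma 1, the chosen action has $\mathbb E[\partial R]\le2\omega\Delta_t+Ce^{-ct}$. This gives (4), which is the only property of the policy used in Theorem 2. $\square$

*Proof of Corollary 2.* Let $N$ be large and $t\in(N,2N]$, and put $\delta:=3/(\sqrt N\log^2N)$. An action with $q>\delta$ has zero compensation on all samples with probability at most $e^{-\delta m_t}\le N^{-3}$. The heavy action has zero compensation on all samples except with probability $Cm_te^{-ct}$. So, except with probability $CN^{-2}$, every action chosen in $(N,2N]$ has $q\le\delta$.

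Modify the policy on $(N,2N]$ so that it takes the heavy action whenever its choice has $q>\delta$. This changes the expected compensation in these periods by at most $C/N$. By Proposition 1, the modified policy pays at most $C\sqrt N\psi(\delta)\le C(\log N)^{-3/2}$. Both terms are summable over dyadic $N$. $\square$

## Appendix B. The Multi-Secretary Problem

The calculation is a variant of the one behind the Kolmogorov–Erdős integral test [6]. Let $S_t:=2Z_1(t)-t$, which is a simple random walk. Let $\beta$ be a standard Brownian motion and $\bar\Phi$ the standard normal tail. We use two classical facts.

- *Strong approximation* [9]. There is an absolute constant $K$ such that, for $N\ge2$, one can couple $S$ and $\beta$ so that $\sup_{\tau\le4N}|S_{\lfloor\tau\rfloor}-\beta(\tau)|\le K\log N$ with probability at least $1-N^{-3}$.
- *Boundary crossing* ([13], applied to the Ornstein–Uhlenbeck process). For $z\ge1$, $\mathbb P[\max_{1\le\tau\le2}\beta(\tau)/\sqrt\tau\ge z]\ge cz^2\bar\Phi(z)$.

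*Proof of Theorem 3.* Here $V(b,y)=\min\{b,y_1\}+\min\{b,y_1+y_2\}$. So accepting a high type has $q=0$, and accepting a low type has $q=\mathbb P[Z_1(t-1)\ge b]$. For every $t$, the policy misses at least $Z_1(t)-B^t$ high types. Therefore
$$
\mathrm{Reg}\ge\max_{t\le T}\,(Z_1(t)-B^t)_+-(Z_1(T)-B)_+, \tag{9}
$$
and the last term has bounded expectation.

Call a dyadic $N$ *active* if $N_1\le N\le T/4$ and $\Delta_N\ge1/N$, where $N_1$ is a large absolute constant. For active $N$, define $z=z_N$ by $\bar\Phi(z)=\Delta_N/50$. Then $z\ge2$, and $z^2$ is within absolute constant factors of $\log(1/\Delta_N)\le\log N$.

**The budget stays low.** We claim that on every sample path,
$$
2B^t-t\le z\sqrt t+K\log N\qquad(N\le t\le2N). \tag{10}
$$
Let $s\ge t$ be the smallest index such that $s=T$ or period $s+1$ was a rejection. Put $x:=2B^s-s$. All periods in $(t,s]$ were acceptances, so $2B^t-t=x-(s-t)$.

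If $s=T$, then $x\le T/3\le s-t$ and (10) holds. Otherwise the rejection shows that the number $x$ satisfies $\mathbb P[S_s\ge x]>\Delta_{s+1}$. This is also true when the budget is zero. There are two cases.

- If $s\le4N$, regularity gives $\Delta_{s+1}\ge\Delta_N/25\ge\bar\Phi(z)+N^{-3}$. By strong approximation, $x\le z\sqrt s+K\log N$. Since $z(\sqrt s-\sqrt t)\le s-t$, we get (10).
- If $s>4N$, regularity gives $\Delta_{s+1}\ge(s+1)^{-2}$. By Hoeffding's inequality, $x\le2\sqrt{s\log(s+1)}\le s/2\le s-t$, and (10) holds again.

**The demand exceeds it.** Put $h_N:=\sqrt N/z_N$, and let $E_N$ be the event that $Z_1(t)-B^t\ge h_N$ for some $t\in[N,2N]$. We have $2(Z_1(t)-B^t)=S_t-(2B^t-t)$ and $h_N\ge2K\log N$. So by (10), $E_N$ occurs whenever the coupling succeeds and $\beta(\tau)\ge(z+3/z)\sqrt\tau$ for some $\tau\in[N,2N]$. Since $\bar\Phi(z+3/z)\ge c\bar\Phi(z)$, boundary crossing gives
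$$
\mathbb P[E_N]\ge cz^2\bar\Phi(z)-N^{-3}\ge c'z^2\Delta_N.
$$

**Adding the scales.** For active $N'\le N$, regularity gives $z_N/z_{N'}\le C\sqrt{1+\log(N/N')}$. Hence $\sum_{\text{active }N'\le N}h_{N'}\le Ch_N$. The maximum in (9) is therefore at least $c\sum_{\text{active }N}h_N\mathbf 1_{E_N}$, and
$$
\mathbb E[\mathrm{Reg}]\ge c\sum_{\text{active }N}\sqrt N\,\psi(\Delta_N)-C.
$$
The dyadic scales with $N<N_1$ or $\Delta_N<1/N$ would add only $O(1)$ to this sum. By monotonicity, the two scales in $(T/4,T]$ would increase it by at most a constant factor. Finally, $\sum_{t\le T}\psi(\Delta_t)/\sqrt t\le\sum_{\text{dyadic }N\le T}\sqrt N\psi(\Delta_N)$. $\square$

## Appendix C. The Integer Prophet

*Proof of Proposition 2.* Choose an integer $M\ge2$ with $1/M<2\Delta$. Take three equally likely types, whose sizes and rewards are $(1,3M)$, $(M,2M)$ and $(1,1)$. Set $B=\lfloor(M+2)T/6\rfloor$.

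Consider any state $(t,b)$ reachable in the first $T/10$ periods. Except with probability $Ce^{-cT}$, we have $0<b-Z_1(t)<MZ_2(t)$ and $Z_3(t)\ge M$. On this event the integer optimum accepts every request of type 1. It fills the remaining capacity $R:=b-Z_1(t)$ with $\lfloor R/M\rfloor$ requests of type 2 and $R\bmod M$ requests of type 3.

On this event, accepting type 3 is a disagreement only if $M$ divides $R$. Binomial variables equidistribute modulo $M$, so this action has $q\le1/M+o(1)<2\Delta$. The oracle can therefore force the acceptance of all type-3 requests in the first $T/10$ periods. Their expected number is $T/30-O(1)$.

A feasible allocation containing $k$ requests of type 3 earns at most $2B+(3M-2)Z_1(T)-k$. Except with probability $Ce^{-cT}$, the integer optimum earns at least $2B+(3M-2)Z_1(T)-M$. Hence $\mathbb E[\mathrm{Reg}]\ge T/30-C$. $\square$
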